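# Stable solution of globally metrically regular horizontal linear complementarity problems in time polynomial in size and condition number

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a Horizontal Linear Complementarity Problem, HLCP, with $n$ complementary pairs be globally metrically regular with Euclidean modulus $\gamma$, and let $\kappa$ be $\gamma$ times the norm of its matrix. Ralph showed that, from almost every starting point, a homotopy method finitely reaches a solution whose distance from the start is at most $\gamma$ times the norm of the initial residual. That method can need $2^n$ steps when $\kappa<2$. We show that for rational data an exact solution with the same constant $\gamma$ can be computed from every starting point, in time polynomial in the input length and $\kappa$. For real data we obtain the constant $(1+\epsilon)\gamma$ with a number of arithmetic operations polynomial in $n$, $\kappa$ and $\log(1/\epsilon)$. With $O(\kappa^2/\epsilon)$ further steps, the distance is also at most $1+O(\epsilon)$ times the directional modulus of regularity. Meeting the directional modulus exactly is at least as hard as solving P-matrix linear complementarity problems, even when $\kappa<5$.

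**Key words:** horizontal linear complementarity problem, global metric regularity, stable solution, homotopy method, implicit step, condition number, computational complexity.

# 1 Introduction

Our subject is the HLCP

$$0=L(x,y)=Mx+Ny+q,\qquad 0\le x\perp y\ge 0, \tag{1}$$

with $M,N\in\mathbb R^{m\times n}$, $q\in\mathbb R^m$ and $m\le n$. Write $z=(x,y)$ and $A=[M\ N]$, and let $\mathcal P$ be the set of complementary nonnegative pairs. All norms are Euclidean. We assume global metric regularity with modulus $\gamma$: for all $p\in\mathbb R^m$, each $z\in\mathcal P$ lies within $\gamma\|L(z)-p\|$ of some $z'\in\mathcal P$ with $L(z')=p$. The *condition number* is $\kappa=\gamma\|A\|$.

Ralph [16] asked whether a numerical method can preserve this stability. Given $z^0\in\mathcal P$, let $p^0=L(z^0)$. His main result [16, Theorem 3.5 and §5.2] is that, for almost all $z^0$, a homotopy-active-set method finitely generates a piecewise affine path on $[0,1]$ with

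$$z(0)=z^0,\qquad z(t)\in\mathcal P,\qquad L(z(t))=(1-t)p^0, \tag{2}$$

$$\|z(s)-z(t)\|\le\gamma\|p^0\|\,|s-t|. \tag{3}$$

The endpoint $z$ is thus a *stable solution*, meaning that $\|z-z^0\|\le\gamma\|p^0\|$. Each iteration calls for a local minimizer of a nonconvex program. No bound on the work is given, and the treatment of exceptional starting points is only sketched.

Our main result, Theorem 5.2, gives a bound on the work for every starting point. For rational data and any integer $K\ge1$, we compute an exact solution with

$$\|z-z^0\|\le\beta:=\min\Big\{\gamma\|p^0\|,\ \Big(1+\frac{9\kappa^2}{K}\Big)\rho(p^0)\Big\} \tag{4}$$

in time polynomial in the input length, $\kappa$ and $K$. Here $\rho(p^0)\le\gamma\|p^0\|$ is the modulus of regularity in the direction of the homotopy. Already $K=1$ gives a stable solution. For real data we lose a factor $1+\epsilon$, at a cost polylogarithmic in $1/\epsilon$.

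The central device is a closed-form direction that depends on a multiplier. We choose the multiplier to be, very nearly, the residual at the *end* of the step. The decrease in the residual then pays for the length of the step at the rate $\gamma$, up to a tolerance, however many branches of $\mathcal P$ the step crosses. For suitably short steps the multiplier is found by iterating a contraction.

Several lines of work are close to ours. Sharp length estimates are known for continuous descent curves [6] and for proximal steps on convex functions [2]; the latter suggested our implicit step. Alternating projections converge linearly near regular intersections [10], and projection methods on $\mathcal P$ are analysed in [1, 21]. The nearest of these is the method of Xiao, Zhang and Zhong [21], with linear rates and finite termination bounds derived from Hoffman error bounds. Their uniform condition for $m\le n$ is that $M\Theta-N(I-\Theta)$ has full row rank for all diagonal $\Theta$ with entries in $[0,1]$. It fails for the metrically regular problem $M=N=[1\ \ {-1}]$. Contraction conditions for underdetermined absolute value equations appear in [3]. To our knowledge, no earlier method for (1) with $m<n$ attains the constant $\gamma$ within a polynomial bound.

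For square P-matrix problems the solution is unique, so stability is automatic. There, interior point methods are polynomial in the input length and the handicap [7, 8, 11], and direct methods exist under contraction conditions [4, 15]. We do not claim to improve those bounds. Our own bounds are polynomial in $\kappa$, not in $\log\kappa$.

Section 2 relates the moduli to multipliers. Section 3 gives the homotopy method and its length estimates, and Section 4 turns a small residual into a zero one. Section 5 contains the main theorem and its consequences for paths. Section 6 shows what stands in the way of stronger statements. We begin with an example, in the spirit of Murty's [13], which shows that a polynomial method cannot trace (2) piece by piece.

**Example 1.1** Put $w=x-y$, so that $|w|=x+y$, and consider

$$w_1-1=0,\qquad w_i+\tfrac14|w_{i-1}|-8^{1-i}=0\quad(i=2,\dots,n).$$

Here $M=I+U/4$ and $N=-I+U/4$ for a shift matrix $U$, so $\|A\|^2\le17/8$. The left-hand side is a bijective function of $w$ whose inverse has Lipschitz constant at most $4/3$. Hence $\gamma\le4/3$ and $\kappa<2$.

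Start at $w^0_i=-8^{1-i}$, where $p^0=(-2,0,\dots,0)$. In terms of $v_i=8^{i-1}w_i$, the only path satisfying (2) is

$$v_1=2t-1,\qquad v_i=1-2|v_{i-1}|.$$

The map $v\mapsto1-2|v|$ sends each of $(-1,0)$ and $(0,1)$ onto $(-1,1)$, so $w(t)$ enters all $2^n$ open orthants. A line segment in $\mathcal P$ corresponds to a single closed orthant. The path therefore has at least $2^n$ pieces, and the method of [16] needs at least $2^n$ iterations. By continuity the same holds for all nearby starting points.

# 2 Moduli of regularity and multipliers

Let $\mathcal F(p)=\{z\in\mathcal P:L(z)=p\}$. The modulus $\gamma$ and the *directional modulus* $\rho(p)$ are the least constants such that

$$\operatorname{dist}(z\,|\,\mathcal F(p))\le\gamma\|L(z)-p\|\qquad\forall z\in\mathcal P,\ p\in\mathbb R^m,$$

$$\operatorname{dist}(z\,|\,\mathcal F(L(z)-tp))\le t\rho(p)\qquad\forall z\in\mathcal P,\ t\ge0 .$$

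### Remarks

1. The definitions give $\|p\|/\|A\|\le\rho(p)\le\gamma\|p\|$, so $\kappa\ge1$. The upper bound also holds for any other norm on $\mathbb R^m$ and its associated modulus.
2. The function $\rho$ is positively homogeneous. Its value is unchanged when $L$ and $p$ are premultiplied by the same nonsingular matrix.
3. For real data we count arithmetic operations and comparisons. Norms are compared by squaring. For rational data, $\ell$ is the binary length of $(M,N,q,z^0)$ and time means bit operations.

For a scalar or vector, let $w^+=\max\{w,0\}$ and $w^-=\max\{-w,0\}$. The map $\pi(w)=(w^+,w^-)$ is a bijection of $\mathbb R^n$ onto $\mathcal P$. It satisfies $\|\pi(w)-\pi(w')\|\le\|w-w'\|$, with equality if $w$ and $w'$ share a closed orthant. Thus (1) is the equation $G(w)=0$, where

$$G(w)=Mw^++Nw^-+q$$

is Lipschitz with constant $\|A\|$.

Given a multiplier $\lambda\in\mathbb R^m$, put $a=M^T\lambda$ and $b=N^T\lambda$, and define $\phi(\lambda),\,d(w,\lambda)\in\mathbb R^n$ by

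$$\phi_i=\begin{cases}0&\text{if }a_i,b_i\ge0,\\ \min\{|a_i|,|b_i|\}&\text{otherwise,}\end{cases}\qquad d_i=\begin{cases}-\min\{a_i,b_i^-\}&\text{if }w_i\ge0,\\ \min\{b_i,a_i^-\}&\text{if }w_i<0.\end{cases}$$

The function $\phi$ is continuous and positively homogeneous.

**Lemma 2.1** *Let $d=d(w,\lambda)$. Then*

1. $\|d\|\ge\|\phi(\lambda)\|$;
2. $\lambda^T(G(w+sd)-G(w))\le-s\|d\|^2$ *for all $s\ge0$*;
3. $d(w,\cdot)$ *vanishes at $0$ and is Lipschitz with constant $\|A\|$.*

**Proof.** We have $\lambda^TG(w)=\lambda^Tq+\sum_ih_i(w_i)$, where $h_i$ has slope $a_i$ to the right of zero and slope $-b_i$ to the left. Suppose $w_i\ge0$; the other case is symmetric.

- If $a_i<0$, then $d_i=|a_i|\ge\phi_i$, and the move is to the right along the slope $-d_i$.
- If $a_i\ge0>b_i$, then $d_i=-\phi_i$, the move is to the left, and both slopes are at least $\phi_i$.
- If $a_i,b_i\ge0$, then $d_i=0=\phi_i$.

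In each case $|d_i|\ge\phi_i$ and $h_i(w_i+sd_i)-h_i(w_i)\le-sd_i^2$, which gives parts 1 and 2. When $\lambda$ changes, the change in $d_i$ is at most the larger of the changes in $a_i$ and $b_i$. This gives part 3. $\square$

Define

$$g=\sup_{\lambda\ne0}\frac{\|\lambda\|}{\|\phi(\lambda)\|}.$$

The inequality $g\le\gamma$ below is one half of Mordukhovich's criterion [12], specialised by means of the normal cone to $\mathcal P$ [14]. We give a direct proof that also covers $\rho$.

**Lemma 2.2** *For all $\lambda$ and $p$ we have $\lambda^Tp\le\rho(p)\|\phi(\lambda)\|$. In particular $g\le\gamma$.*

**Proof.** Let $w_i=0$ if $a_i,b_i\ge0$. Otherwise let $w_i=1$ if $|a_i|\le|b_i|$, and $w_i=-1$ if not. Take $t>0$ with $t\rho(p)<1$. There is a $w'$ with $G(w')=G(w)-tp$ and $\|\pi(w')-\pi(w)\|\le t\rho(p)$.

Whenever $w_i\neq0$, the component $w_i'$ has the same sign. So $\|w'-w\|\le t\rho(p)$, and $h_i(w_i')-h_i(w_i)\ge-\phi_i|w_i'-w_i|$ for every $i$. Summation gives $-t\lambda^Tp\ge-t\rho(p)\|\phi(\lambda)\|$. For the last claim take $p=\lambda$. $\square$

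# 3 A homotopy method with implicit steps

In Sections 3 and 4 the equations are scaled so that $\|A\|\le1$. By Lemma 2.1,

$$\|\lambda\|/g\le\|d(w,\lambda)\|\le\|\lambda\|, \tag{5}$$

and in particular $g\ge1$.

## 3.1 A stable step

**Stable Step**

**0. Initial conditions.** We are given $w\in\mathbb R^n$, a target $p\in\mathbb R^m$ and a tolerance $\delta\in(0,\frac12]$. Let $\lambda^0=r=G(w)-p$ and $j=0$.

**1. Trial point.** Let $d^j=d(w,\lambda^j)$ and $\lambda^{j+1}=G(w+\frac12d^j)-p$.

**2. Stopping test.** If $4\|\lambda^j\|\,\|\lambda^{j+1}-\lambda^j\|\le\delta\|d^j\|^2$, return $w'=w+\frac12d^j$.

**3. Next trial.** Increase $j$ by one and go to Step 1.

At termination write $\lambda=\lambda^j$, $d=d^j$ and $r'=G(w')-p=\lambda^{j+1}$.

**Lemma 3.1** *The Stable Step uses $O(mn\log(2g/\delta))$ operations, and*

$$(1-\delta)\|w'-w\|\le g\,(\|r\|-\|r'\|), \tag{6}$$

$$\|r'\|\le\Big(1-\frac1{8g^2}\Big)\|r\|, \tag{7}$$

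$$\|r'-\lambda\|\le\tfrac12\delta\|w'-w\|. \tag{8}$$

**Proof.** If $r=0$ the step returns $w$ at once, so let $r\neq0$. The map $\lambda^j\mapsto\lambda^{j+1}$ is Lipschitz with constant $\frac12$, and $\|\lambda^{j+1}-r\|\le\frac12\|\lambda^j\|$. Hence $\|\lambda^{j+1}-\lambda^j\|\le2^{-j-1}\|r\|$ and

$$\|r\|\le\tfrac32\|\lambda^j\|+2^{-j-1}\|r\|.$$

It follows that $\|\lambda^j\|\ge\frac12\|r\|$ for $j\ge1$, and this is also true for $j=0$. By (5), the left side of the stopping test is at most $2^{2-j}\|\lambda^j\|^2\le2^{2-j}g^2\|d^j\|^2$. The test is therefore passed once $2^j\ge4g^2/\delta$. Each trial costs $O(mn)$ operations.

At termination we have $\lambda^Tr\le\|\lambda\|\|r\|$ and

$$\lambda^Tr'\ge\|\lambda\|^2-\|\lambda\|\|r'-\lambda\|\ge\|\lambda\|\|r'\|-2\|\lambda\|\|r'-\lambda\|.$$

Part 2 of Lemma 2.1 and the stopping test now give

$$\|\lambda\|(\|r\|-\|r'\|)\ge\lambda^T(r-r')-2\|\lambda\|\|r'-\lambda\|\ge\tfrac12(1-\delta)\|d\|^2 .$$

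Since $\frac12\|d\|=\|w'-w\|$ and $\|d\|\ge\|\lambda\|/g$, this proves (6). Substituting $\|w'-w\|\ge\|\lambda\|/(2g)\ge\|r\|/(4g)$ into (6) proves (7). The stopping test and $\|d\|\le\|\lambda\|$ give (8). $\square$

## 3.2 Following a moving target

We move the target along the segment in (2) and take one step for each of its positions. The iterates may lag behind the target.

**Implicit Homotopy Method**

**0. Initial conditions.** We are given $w^0$, an integer $K\ge1$ and $\delta\in(0,\frac12]$. Let $p^0=G(w^0)$ and $k=1$.

**1. Target.** Let $p^k=(1-k/K)^+p^0$.

**2. Update.** Obtain $w^k$ from $w^{k-1}$ by a Stable Step with target $p^k$.

**3. Next iteration.** Increase $k$ by one and go to Step 1.

A stopping rule is added in Section 5.

**Proposition 3.2** *The iterates satisfy $\|G(w^k)\|\le(1-1/(8g^2))^{k-K}\|p^0\|$ for $k\ge K$, and*

$$(1-\delta)\sum_{k\ge1}\|w^k-w^{k-1}\|\le\beta_0:=\min\Big\{g\|p^0\|,\ \Big(1+\frac{2g^2}K\Big)\rho(p^0)\Big\}.$$

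**Proof.** Put $e^k=G(w^k)-p^k$, $s_k=\|w^k-w^{k-1}\|$ and $\rho=\rho(p^0)$. Then $e^0=0$. In step $k$ we have $r'=e^k$, while $r=e^{k-1}+p^0/K$ if $k\le K$ and $r=e^{k-1}$ if $k>K$. So (7) gives $\|e^K\|\le\|p^0\|$, and then the first claim.

By (6),

$$(1-\delta)s_k\le g\big(\|e^{k-1}\|-\|e^k\|+\|p^0\|/K\big),$$

where the last term is absent for $k>K$. Summing over all $k$ gives the bound $g\|p^0\|$. Summing over $k>K$ gives

$$(1-\delta)\sum_{k>K}s_k\le g\|e^K\|. \tag{9}$$

Now let $k\le K$, and let $\lambda$ and $d$ belong to step $k$, so that $\|d\|=2s_k$. Lemmas 2.1 and 2.2 give

$$\lambda^T(e^k-e^{k-1})=\lambda^T(r'-r)+\lambda^Tp^0/K\le-2s_k^2+2\rho s_k/K .$$

Together with (8), this yields

$$\begin{aligned}\|e^k\|^2-\|e^{k-1}\|^2&=2\lambda^T(e^k-e^{k-1})+\|e^k-\lambda\|^2-\|e^{k-1}-\lambda\|^2\\&\le4\rho s_k/K-4(1-\delta)s_k^2 .\end{aligned}$$

Let $S=\sum_{k\le K}s_k$ and $D=\rho-(1-\delta)S$. Since $\sum_{k\le K}s_k^2\ge S^2/K$, summation gives $\|e^K\|^2\le4SD/K$. Hence $D\ge0$ (trivially so if $S=0$), and therefore $S\le2\rho$. By the arithmetic-geometric mean inequality, $g\|e^K\|\le D+g^2S/K$. Using (9), we conclude that

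$$(1-\delta)\sum_{k\ge1}s_k\le(1-\delta)S+D+g^2S/K\le(1+2g^2/K)\rho.\qquad\square$$

# 4 Reaching an exact solution

It remains to remove a small residual, and for this a crude stability constant is enough. We lock the signs of large components, following the variable fixing idea of Tardos [19]. We also skip scales at which nothing happens, as Vavasis and Ye [20] do for linear programs.

## 4.1 A safe least squares correction

The locked columns can be badly conditioned even when (1) is not; see [16, Example 1.1]. We therefore use only some of them, chosen by the maximum volume pivoting of Schork and Gondzio [17].

**Lemma 4.1** *Let $C$ have $m$ rows and at most $n$ columns, each of norm at most $1$. Given $r\in\mathbb R^m$ and $\tau\in(0,1]$, we can find in $O(m^2n\log(2n/\tau))$ operations a vector $u$ such that $r'=r+Cu$ satisfies*

$$\|r'\|\le\|r\|,\qquad\|C^Tr'\|\le\tau\|r'\|,\qquad\|u\|\le4n^2\|r\|/\tau .$$

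**Proof.** Let $\eta=\tau/(2n)$. Start with the basis $B=\eta I$ of $[C\ \ \eta I]$. While $B^{-1}[C\ \ \eta I]$ has an entry of absolute value above $2$, pivot on it. Each pivot costs $O(mn)$ operations and more than doubles $|\det B|$. This determinant starts at $\eta^m$ and never exceeds $1$, so there are at most $m\log_2(1/\eta)$ pivots.

Write the final basis as $B=[C_J\ \ \eta E]$, where $E$ consists of columns of the identity. Let $u$ vanish outside $J$, and let $u_J$ minimize $\|r+C_Ju_J\|$. Then $C_J^Tr'=0$, and both $\|r'\|$ and $\|Cu\|$ are at most $\|r\|$. The entries of $\eta B^{-1}$ are bounded by $2$, so

$$\|u\|=\|B^{-1}Cu\|\le2m\|r\|/\eta\le4n^2\|r\|/\tau.$$

Each column of $C$ has the form $C_J\xi+\eta E\zeta$ with $\|\zeta\|\le2\sqrt m$. Hence $\|C^Tr'\|\le2\eta\sqrt{mn}\,\|r'\|\le\tau\|r'\|$. $\square$

## 4.2 A locking method

Given an integer $\Gamma\ge1$, put

$$\theta=\frac1{256n^3\Gamma^2},\qquad I(w)=\{i:|w_i|>5\Gamma\|G(w)\|\}.$$

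**Locking Method**

**0. Initial conditions.** We are given $w$ and $\Gamma$. Perform at most $2n+2$ rounds of Steps 1–4, stopping as soon as $w$, $v$ or $w'$ is a zero of $G$.

**1. Descent.** Let $I=I(w)$. From $w$ take $8\Gamma^2\lceil\log_2(1/\theta)\rceil$ Stable Steps with target $0$ and $\delta=\frac12$, arriving at $v$.

**2. New index.** If $I(v)\ne I$, let $w'=v$ and go to Step 4.

**3. Correction.** Obtain $\tilde v$ from $v$ by setting the components outside $I$ to zero. For $i\in I$, let the $i$th column of $C$ be $M_i$ if $w_i>0$ and $-N_i$ if $w_i<0$. Apply Lemma 4.1 with $r=G(\tilde v)$ and $\tau=1/(4\Gamma)$. Obtain $w'$ from $\tilde v$ by adding $u$ to the components in $I$.

**4. Update.** Replace $w$ by $w'$.

**Proposition 4.2** *The Locking Method uses $O\big(mn^2(m+\Gamma^2\log(2g))\log(2n\Gamma)\big)$ operations. If $\Gamma\ge g$, it finds a zero of $G$ within distance $5\Gamma\|G(w)\|$ of its initial point $w$.*

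**Proof.** The count follows from Lemmas 3.1 and 4.1. Let $\Gamma\ge g$, and consider a round that starts with $\sigma=\|G(w)\|>0$. By (6) and (7),

$$\|v-w\|\le2\Gamma\sigma,\qquad\|G(v)\|\le\theta\sigma .$$

If Step 3 is reached, then $|v_i|\le5\Gamma\theta\sigma$ for $i\notin I$. Hence

$$\|\tilde v-v\|\le5n\Gamma\theta\sigma,\qquad\|G(\tilde v)\|\le6n\Gamma\theta\sigma<\sigma/2,\qquad\|u\|\le96n^3\Gamma^2\theta\sigma .$$

Thus $\tilde v$ and $w'$ are within $\sigma/2$ of $v$, and so within $\frac52\Gamma\sigma$ of $w$. They therefore have the signs of $w$ on $I$. Consequently $G(w')=G(\tilde v)+Cu$, and

$$\|C^TG(w')\|\le\|G(w')\|/(4\Gamma). \tag{10}$$

In every round, taking $w'=v$ if the method stops at $v$, we have $\|G(w')\|\le\sigma/2$ and

$$\|w'-w\|\le5\Gamma\big(\|G(w)\|-\|G(w')\|\big).$$

This inequality implies $I(w')\supset I(w)$. Summed over the rounds, it gives the distance bound.

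We claim that two consecutive rounds cannot both reach Step 3. Suppose they do, and let $w$ start the second. Then $w$ vanishes outside the first round's set $I$, so both rounds have the same $I$ and $C$. By (10), the residual $r=G(w)$ satisfies $\|C^Tr\|\le\sigma/(4\Gamma)$. In the second round $G(\tilde v)=r+C(v-w)_I$, which gives the contradiction

$$\sigma^2=r^TG(\tilde v)-r^TC(v-w)_I<\tfrac12\sigma^2+\tfrac12\sigma^2 .$$

A round that neither stops nor reaches Step 3 strictly enlarges $I$, so there are at most $n$ such rounds. By the claim, at most $n+1$ rounds reach Step 3. The method therefore finds a zero by round $2n+2$. $\square$

# 5 Stability and complexity for every starting point

## 5.1 Separating the modulus from rational numbers

We use the standard polynomial bounds on the lengths of determinants and of solutions of rational linear systems [18].

**Lemma 5.1** *There is a polynomial $f$ with the following property. If $A$ is rational with $\|A\|\le1$, and $c>g^2$ is rational, and $(A,c)$ has length $s$, then $c\ge(1+2^{-f(s)})g^2$.*

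**Proof.** Let $\lambda^*$ minimize $\|\phi\|^2$ on the unit sphere, the minimum being $g^{-2}$. The signs of the linear forms $a_i$, $b_i$ and $a_i\pm b_i$ determine whether $\phi_i^2$ is $0$, $a_i^2$ or $b_i^2$. Let $V$ be the common null space of those forms that vanish at $\lambda^*$.

Near $\lambda^*$ in $V$ all the signs are constant. There $\|\phi(\lambda)\|^2=\lambda^TH\lambda$, where $H$ is a sum of certain matrices $M_iM_i^T$ and $N_iN_i^T$. So $\lambda^*$ is a local minimizer of a Rayleigh quotient on $V$. If the columns of $E$ form a rational basis of $V$ of polynomial length, then $g^{-2}$ is a root of the nonzero polynomial

$$\chi(X)=\det(E^THE-X\,E^TE).$$

Now $g^{-2}-1/c$ is a positive root of $\chi(X+1/c)$, whose coefficients are rational and of polynomial length. By Cauchy's bound, a nonzero root of an integer polynomial with coefficients bounded by $h$ has modulus at least $1/(1+h)$. Hence $g^{-2}-1/c\ge2^{-f(s)}$ for a suitable $f$. Multiplying by $c>1$ finishes the proof. $\square$

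## 5.2 The main theorem

**Theorem 5.2** *Let (1) be globally metrically regular. Take any $z^0=\pi(w^0)\in\mathcal P$ and any integer $K\ge1$, and define $\beta$ by (4). Without knowledge of $\gamma$, $\kappa$ or $\rho$, an exact solution $z=\pi(w)$ of (1) can be computed deterministically with the following guarantees.*

1. *For real data and $\epsilon\in(0,1]$, we have $\|z-z^0\|\le\|w-w^0\|\le(1+\epsilon)\beta$, and the number of operations is*
$$O\big(mn\,(K+mn+n\kappa^2)\log^2(2n\kappa/\epsilon)\big).$$
2. *For rational data, we have $\|z-z^0\|\le\|w-w^0\|\le\beta\le\gamma\|L(z^0)\|$, and the time is polynomial in $\ell$, $\kappa$ and $K$.*

**Proof.** We may assume $p^0\ne0$. Let $\Lambda$ start as the sum of the absolute values of the entries of $A$, and halve it as long as $(\Lambda/2)^2I-AA^T$ is positive definite. After $O(\log 2n)$ tests we have $\|A\|\le\Lambda\le2\|A\|$. Divide the equations by $\Lambda$. This leaves $\kappa$ and $\beta$ unchanged, and gives $\|A\|\le1$ and $1\le g\le\gamma\le2\kappa$. By Remark 1,

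$$\|p^0\|\le\beta_0\le\min\{g\|p^0\|,\ (1+8\kappa^2/K)\rho(p^0)\}\le\beta. \tag{11}$$

1\. Run the Implicit Homotopy Method with $\delta=\epsilon/3$. By Proposition 3.2, all its iterates lie within $(1+\epsilon/2)\beta_0$ of $w^0$.

For $\Gamma=1,2,4,\dots$, advance the method until $k\ge K$ and $\|G(w^k)\|\le\epsilon\|p^0\|/(10\Gamma)$. Then run the Locking Method on a copy of $w^k$. Accept its output $w$ if $G(w)=0$ and $\|w-w^k\|\le\epsilon\|p^0\|/2$. By Proposition 4.2, acceptance occurs for some $\Gamma<2g$. By (11), any accepted point satisfies

$$\|w-w^0\|\le(1+\epsilon)\beta_0. \tag{12}$$

The homotopy takes $K+O(g^2\log(2g/\epsilon))$ steps, each costing $O(mn\log(2g/\epsilon))$ operations. All the runs of the Locking Method together cost $O(mn^2(m+g^2)\log^2(2ng))$. This proves part 1.

2\. Run the algorithm of part 1, with $\epsilon$ to be chosen, and let $Q$ be a closed orthant containing its output. Let $\hat w$ be the point nearest to $w^0$ in the polyhedron $\{w\in Q:G(w)=0\}$. This is the solution of a rational convex quadratic program, which can be found exactly in polynomial time [9]. Clearly $\hat w$ satisfies (12).

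The number $c=\|\hat w-w^0\|^2/\|p^0\|^2$ is determined by $Q$ and the data. Its length is therefore bounded by a polynomial in $\ell$ that does not depend on $\epsilon$. Also $c\le(1+\epsilon)^2g^2$. By Lemma 5.1 there is a polynomial $f_1$ such that $\epsilon\le2^{-f_1(\ell)}$ forces $c\le g^2$. Take $\epsilon=2^{-f_1(\ell)}/(9K)$. Then $\|\hat w-w^0\|\le\gamma\|p^0\|$. Moreover $(1+\epsilon)(1+8\kappa^2/K)\le1+9\kappa^2/K$, so (11) and (12) give $\|\hat w-w^0\|\le\beta$.

The number of operations is polynomial in $\ell$, $\kappa$ and $K$, and it remains to bound the lengths of the numbers. Each update of the pair $(w,\lambda)$ applies an affine map, selected by comparisons, whose rational coefficients have length polynomial in $\ell$, $\log K$ and $\log\Gamma$. This includes the correction of Lemma 4.1, whose tableau entries are ratios of minors. Under composition of such maps, common denominators and norm bounds multiply, so lengths grow additively. The nonlinear expressions in the tests are not fed back into the iterates. Hence all numbers have polynomial length. $\square$

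### Remarks

4. The estimate $\|w-w^0\|\le(1+\epsilon)g\|p^0\|$ used only the finiteness of $g$, and it holds for all $q$, $w^0$ and $\epsilon$. So $g<\infty$ implies global metric regularity, and we recover the formula $\gamma=g$.
5. Let $\kappa_0$ be the infimum of the condition numbers of $WA$ over nonsingular $W$. For rational data, the bound $\|z-z^0\|\le(1+36\kappa_0^2/K)\rho(p^0)$ can be met in time polynomial in $\ell$, $\kappa_0$ and $K$. To see this, first use row operations to make the rows of $A$ orthogonal, with lengths in $[1,2]$. Then $\|W\|\le\|WA\|$ and $\gamma(A)\le\|W\|\gamma(WA)$ for every $W$, so $\kappa\le2\kappa_0$. Now use Remark 2.

## 5.3 Stable paths

Example 1.1 shows that a path with polynomially many pieces cannot always satisfy (2) for all $t$. It can do so on a grid, while satisfying (3) everywhere.

**Corollary 5.3** *Under the assumptions of part 2 of Theorem 5.2, let $T\ge1$ be an integer. In time polynomial in $\ell$, $\kappa$, $K$ and $T$ we can compute a piecewise affine path in $\mathcal P$ with $z(0)=z^0$ and*

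$$\|z(s)-z(t)\|\le\beta|s-t|,\qquad\|L(z(t))-(1-t)p^0\|\le\kappa\|p^0\|/T\qquad(s,t\in[0,1]),$$

*such that $L(z(t))=(1-t)p^0$ at $t=0,1/T,\dots,1$.*

**Proof.** For $k=1,\dots,T$, obtain $w^k$ by applying the theorem to the equation $G(w)=(1-k/T)p^0$, starting from $w^{k-1}$. The initial residual is $p^0/T$, so $\|w^k-w^{k-1}\|\le\beta/T$. Each $w^k$ is the projection of $w^{k-1}$ on an affine subspace whose description has length polynomial in $\ell$ and $\log T$. Lengths therefore grow additively.

Interpolate the points $w^k$ linearly and apply $\pi$. The resulting path is Lipschitz with constant $\beta$. Every $t$ is within $1/(2T)$ of the grid, so the error in (2) is at most $(\|A\|\beta+\|p^0\|)/(2T)\le\kappa\|p^0\|/T$. $\square$

If (2) is required for all $t$, the theorem can supply directions to the Homotopy Method of [16, §3.1]. That method moves from $z^k=z(t_k)$ along a solution $d$ of $Ad=-L(z^k)$ in the tangent cone of $\mathcal P$ at $z^k$. The direction is *face-stable* if it has least norm among the solutions in some face of that cone. By [16, Theorem 3.5], face-stable directions give finite termination with a path satisfying (2). The path also satisfies (3) if always $\|d\|\le\gamma\|L(z^k)\|$.

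**Corollary 5.4** *Let (1) be globally metrically regular with rational data. For every starting point and at every iteration, a face-stable direction with $\|d\|\le\gamma\|L(z^k)\|$ can be computed from the sign pattern of $z^k$, up to the scalar factor $1-t_k$, in time polynomial in $\ell$ and $\kappa$.*

**Proof.** Let $z^k=\pi(w^k)$. Replace $N_i$ by $-M_i$ where $w_i^k>0$, and $M_i$ by $-N_i$ where $w_i^k<0$. The new matrices describe the directional derivative $G'(w^k;\cdot)$. No $\phi_i$ decreases, and $\|A\|$ grows by a factor of at most $\sqrt2$. By Remark 4, the new problem has modulus at most $\gamma$.

Theorem 5.2, started at the origin, gives $u$ with $G'(w^k;u)=-p^0$ and $\|u\|\le\gamma\|p^0\|$. Choose a closed orthant $Q$ containing $w^k+su$ for small $s\ge0$. Compute the least-norm solution of $Av=-p^0$ in the tangent cone of $\pi(Q)$ at $z^k$, using [9]. Then $\|v\|\le\|u\|$, and $d=(1-t_k)v$ is the required direction. $\square$

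# 6 Limits to further improvement

A P-matrix linear complementarity problem, P-LCP, is a globally metrically regular HLCP for which $\log\kappa$ is polynomial in the input length. Replacing $\kappa$ by $\log\kappa$ in the time bound of Theorem 5.2 would therefore solve P-LCPs in polynomial time, which is an open problem [11]. The same obstacle stands in the way of removing the factor $1+9\kappa^2/K$ from (4). It also explains why we avoid the local minimizers used in [16].

**Proposition 6.1** *Solving rational P-LCPs reduces in polynomial time to each of the following tasks, for rational globally metrically regular HLCPs with $\kappa<5$ and $z^0=0$:*

1. *finding a solution with $\|z\|\le\rho(p^0)$;*
2. *finding a local minimizer of $\|z\|$ on $\mathcal F(0)$, which is the direction-finding subproblem of [16] at the origin.*

**Proof.** A point $z$ as in task 2 also accomplishes task 1, by the argument of [16, Proposition 4.3]. Indeed $L((1-t)z)=tp^0$, so some solution lies within $t\rho(p^0)$ of $(1-t)z$. For small $t>0$, local minimality gives $\|z\|\le(1-t)\|z\|+t\rho(p^0)$. It is therefore enough to treat task 1.

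After scaling, a P-LCP of order $k$ reads $H(w)=c$, where $H(w)=M_0w^++N_0w^-$, $\|[M_0\ N_0]\|\le1$ and $\|c\|\le1$. The map $H$ is a bijection, and it is linear and nonsingular on each orthant [5]. So $H^{-1}$ has a Lipschitz constant $R$ of polynomial length. For $\eta>0$, consider the HLCP corresponding to the following equations in $(w,s,v)\in\mathbb R^k\times\mathbb R^k\times\mathbb R$:

$$H(w)+s=\eta c,\qquad v-\frac1k\sum_i|s_i|=1 .$$

Its two blocks of rows have squared norms at most $3$ and $4$, so $\|A\|^2\le7$. At any point, a residual $(r,r_0)$ can be removed by changing $s$ by $-r$ and changing $v$ by at most $|r_0|+\|r\|$. Thus $\gamma^2\le3$ and $\kappa<5$.

The left-hand side can also be changed by $t(\eta c,1)=-tp^0$ by moving only $w$ and $v$. This shows that $\rho(p^0)^2\le1+R^2\eta^2$. A solution with $\|z\|\le\rho(p^0)$ therefore satisfies

$$1+2\|s\|/k\le v^2\le1+R^2\eta^2,\qquad\text{so}\qquad\|H(w/\eta)-c\|\le kR^2\eta/2 .$$

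If $Q$ is a closed orthant with $c\notin H(Q)$, the distance from $c$ to the rational cone $H(Q)$ is at least $2^{-h}$, for some $h$ polynomial in the input length. Choose $\eta=2^{-h}/(kR^2)$. Then any closed orthant containing $w$ contains $H^{-1}(c)$, and one linear system yields the solution of the P-LCP. $\square$

We do not know whether the factor $1+\epsilon$ can be removed for real data while keeping the number of operations polynomial in $n$, $\kappa$ and $K$.

# References

[1] J.H. Alcantara and C.-p. Lee, Global convergence and acceleration of projection methods for feasibility problems involving union convex sets, arXiv:2202.10052.

[2] J. Bolte, A. Daniilidis, O. Ley and L. Mazet, Characterizations of Łojasiewicz inequalities: subgradient flows, talweg, convexity, *Trans. Amer. Math. Soc.* 362 (2010), 3319–3363.

[3] C. Chen, X. Li and R.-C. Li, Solutions for underdetermined generalized absolute value equations, arXiv:2405.16172.

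[4] C. Chen and Y. Xia, Linear flip complexity of the Gauss–Southwell rule for absolute value equations, arXiv:2609.12763.

[5] R.W. Cottle, J.S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press, Boston, 1992.

[6] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, Curves of descent, *SIAM J. Control and Optimization* 53 (2015), 114–138.

[7] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701.

[8] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, Berlin, 1991.

[9] M.K. Kozlov, S.P. Tarasov and L.G. Khachiyan, Polynomial solvability of convex quadratic programming, *Soviet Mathematics Doklady* 20 (1979), 1108–1111.

[10] A.S. Lewis, D.R. Luke and J. Malick, Local linear convergence for alternating and averaged nonconvex projections, *Foundations of Computational Mathematics* 9 (2009), 485–513.

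[11] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815.

[12] B.S. Mordukhovich, Complete characterization of openness, metric regularity, and Lipschitzian properties of multifunctions, *Trans. Amer. Math. Soc.* 340 (1993), 1–35.

[13] K.G. Murty, Computational complexity of complementary pivot methods, *Mathematical Programming Study* 7 (1978), 61–73.

[14] J.V. Outrata, Optimality conditions for a class of mathematical programs with equilibrium constraints, *Mathematics of Operations Research* 24 (1999), 627–644.

[15] M. Radons, Direct solution of piecewise linear systems, arXiv:1611.09643.

[16] D. Ralph, A stable homotopy approach to horizontal linear complementarity problems, *Control and Cybernetics* 31 (2002), no. 3.

[17] L. Schork and J. Gondzio, Rank revealing Gaussian elimination by the maximum volume concept, arXiv:1802.02746.

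[18] A. Schrijver, *Theory of Linear and Integer Programming*, Wiley, Chichester, 1986.

[19] É. Tardos, A strongly polynomial algorithm to solve combinatorial linear programs, *Operations Research* 34 (1986), 250–256.

[20] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, *Mathematical Programming* 74 (1996), 79–120.

[21] L. Xiao, W. Zhang and J. Zhong, A safeguarded projected-gradient framework for complementarity constrained least squares problems, arXiv:2607.20786.
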